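# THE PRICE OF A SMALL ENCODER: NEARLY TIGHT CAPACITY BOUNDS FOR VECTOR-QUANTIZED VAES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization gap of a vector-quantized VAE can be controlled through the capacity of its encoder, with no restriction on the decoder. This is useful only if a small encoder class can also reconstruct well. We determine how small the class can be. We consider the squared loss on the unit ball of $\mathbb R^d$, $K$ latent values, $d\gtrsim\log K$, and classes chosen, possibly at random, independently of the data. For $\epsilon\lesssim(\log K)^{-1/2}$, coming within $\epsilon$ of the optimal loss on every distribution requires Natarajan dimension of order $K\min\{d,K/\epsilon,1/\epsilon^2\}$. A frozen linear map followed by a learned codebook attains this order up to a factor $\log(2+K\epsilon)$. With $n\gtrsim K$ samples, the smallest worst-case sum of approximation error and uniform generalization gap is
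$$\min\{(Kd/n)^{1/2},\ (K^2/n)^{1/3},\ (K/n)^{1/4}\}$$
up to a factor $O(\sqrt{\log K})$. The lower bound covers all classes of stochastic encoders. In high dimension, algorithm-independent bounds that leave the decoder free are therefore polynomially weaker than the $\tilde O(\sqrt{K/n})$ rate of empirical $K$-means.

## 1 INTRODUCTION

A vector-quantized VAE (VQ-VAE; van den Oord et al., 2017) assigns each input to one of finitely many codes and reconstructs the input from that code. Futami & Fujisawa (2025) proposed explaining its generalization through the encoder alone. Their Section 3.2 states a gap of order $\sqrt{\log n/n}$ when the encoder class has finite Natarajan dimension or small metric entropy. They recommend regularizing the encoder while keeping the decoder expressive.

That rate treats the encoder class as fixed. A small class need not contain a good encoder, so the class must grow as the target accuracy improves. The guarantee that this approach can deliver depends on how fast it must grow. We determine this growth, and hence the limit of any improvement to such bounds.

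### 1.1 RELATED WORK

Empirical $K$-means on the unit ball has excess loss $\tilde O(\sqrt{K/n})$ in every dimension (Fefferman et al., 2016; Appert & Catoni, 2021). Bartlett et al. (1998) proved a nearly matching lower bound in high dimension, and a recent preprint (arXiv:2612.45100) determines the minimax rate in each dimension. These analyses tie the encoder to the decoder by sending each input to its nearest reconstruction. They do not address the capacity of the encoder on its own.

Random projections to dimension $O(K/\epsilon^2)$ (Cohen et al., 2015) or $O(\epsilon^{-2}\log(K/\epsilon))$ (Makarychev et al., 2019) preserve the cost of every partition within a factor $1+\epsilon$. Dimension $\lceil K/\epsilon\rceil$ suffices with data-dependent principal components (Cohen et al., 2015). We ask whether one nearly optimal partition can be represented. This is a quantization analogue of probabilistic dimension complexity (Kamath et al., 2020).

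Limits of generalization analyses are known in other settings, including uniform convergence for classifiers (Nagarajan & Kolter, 2019) and conditional mutual information for convex optimization (Attias et al., 2024).

### 1.2 OUR CONTRIBUTIONS

For the squared loss on the unit ball, we first show that every optimal quantizer satisfies a margin inequality (Lemma 1). It follows that $O(\epsilon^{-2}\log(1+K\epsilon))$ frozen random features suffice for additive error $\epsilon$ (Theorem 1). For fixed $K$, this is linear in $1/\epsilon$, whereas the data-independent projection bounds above are quadratic.

We then prove lower bounds on the latent dimension, the Natarajan dimension, and the KL divergence from any fixed prior, for $d\gtrsim\log K$ and small $\epsilon$ (Theorem 2). The first two are tight up to constants when $K\le1/\epsilon$. Finally, for $n\gtrsim K$, we determine the best worst-case guarantee from uniform, decoder-independent bounds, up to $O(\sqrt{\log K})$ (Theorem 3).

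## 2 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences. Suprema and selections are assumed measurable.

### 2.1 SETTINGS OF THE LATENT VARIABLE MODEL

Let $\mathcal D$ be a distribution on the unit ball $\mathcal X\subset\mathbb R^d$. An *encoder* is a conditional distribution $q(\cdot|x)$ on $[K]$. We write deterministic encoders as maps $f:\mathcal X\to[K]$. An unrestricted *decoder* is a list $g=(g_1,\dots,g_K)\in\mathcal X^K$. Define
$$L_{\mathcal D}(q,g)=\mathbb E_{X\sim\mathcal D}\,\mathbb E_{J\sim q(\cdot|X)}\|X-g_J\|^2,\qquad L^*_{\mathcal D}=\min_{q,g}L_{\mathcal D}(q,g).$$
Their difference is the *excess loss*.

For a feature map $\varphi:\mathcal X\to\mathbb R^{d_z}$, let $\mathcal V(\varphi)$ be the class of VQ-VAE encoders
$$x\mapsto\arg\min_{k\in[K]}\|\varphi(x)-e_k\|$$
over all codebooks $e_1,\dots,e_K\in\mathbb R^{d_z}$. Ties go to the smallest index.

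The *Natarajan dimension* of a deterministic class is the largest size of a set of points, each given two distinct labels, on which the class realizes every choice between those labels.

### 2.2 DECODER-INDEPENDENT GENERALIZATION ANALYSIS

Let $\hat L$ be the training loss on $n$ i.i.d. samples. For an encoder class $\mathcal Q$, define
$$\mathrm{app}(\mathcal Q,\mathcal D)=\inf_{q\in\mathcal Q,\,g}L_{\mathcal D}(q,g)-L^*_{\mathcal D},$$
$$\mathrm{gap}_n(\mathcal Q,\mathcal D)=\sup_{\mathcal A}\big|\mathbb E[L_{\mathcal D}(q,g)-\hat L(q,g)]\big|.$$
The supremum ranges over all learning algorithms $\mathcal A$ that return an encoder $q\in\mathcal Q$ and any decoder $g$.

Every valid generalization bound that depends only on $\mathcal Q$, $n$, and $\mathcal D$ is at least $\mathrm{gap}_n$. The resulting guarantee on the expected excess loss of empirical risk minimization is $\mathrm{app}+\mathrm{gap}_n$.

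We allow $\mathcal Q$ to be random, as when a layer is frozen at initialization. It must be independent of the sample, and its law must not depend on $\mathcal D$.

## 3 ENCODER CAPACITY NEEDED FOR RECONSTRUCTION

### 3.1 THE UPPER BOUND UNDER A FROZEN RANDOM ENCODER

Fix an optimal decoder $g^*$ with nearest-center cells $V_j$ of masses $p_j$. For $x\in V_j$, the cost of using code $k$ instead of code $j$ is
$$\gamma_{jk}(x)=\|x-g_k^*\|^2-\|x-g_j^*\|^2\ge0.$$

**Lemma 1.** *For every $\mathcal D$, every $j,k$ with $g_j^*\ne g_k^*$, and every $u\ge0$,*
$$\mathcal D\{x\in V_j:\gamma_{jk}(x)\le u\}\le\frac{(p_j+p_k)\,u}{\|g_j^*-g_k^*\|^2}.$$

This quantifies the fact that optimal cell boundaries carry no mass (Graf & Luschgy, 2000). The proof moves mass between two cells, as in Hartigan's method (Telgarsky & Vattani, 2010). Levrard (2015) assumes a linear margin condition with a small constant to obtain fast rates. Lemma 1 requires no assumption.

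Random projections preserve decisions made with a margin (Arriaga & Vempala, 2006). Combining this idea with Lemma 1 gives our first main result. Both proofs are in Appendix B.

**Theorem 1.** *Let $\Pi\in\mathbb R^{m\times d}$ have i.i.d. $N(0,1/m)$ entries, and let $\varphi(x)=(\Pi x,0)$. For every $\mathcal D$ on $\mathcal X$ and every $\tau\ge0$,*
$$\mathbb E\,\mathrm{app}(\mathcal V(\varphi),\mathcal D)\le\tau+\frac{CK}{m}e^{-cm\tau^2}.\tag{1}$$
*In particular, the left side is at most $C\min\{K/m,\sqrt{(\log K)/m}\}$. It is at most $\epsilon$ whenever $m\ge C\epsilon^{-2}\log(1+K\epsilon)$. The class $\mathcal V(\varphi)$ has Natarajan dimension at most $K(m+2)$.*

**Role of the margin.** Projection perturbs a comparison between two codes by about $m^{-1/2}$. By Lemma 1, the mass affected is also of order $m^{-1/2}$. Their product explains the $1/m$ error.

### 3.2 THE LOWER BOUND FOR ARBITRARY ENCODERS

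Set $m_\epsilon=\min\{d,K/\epsilon,1/\epsilon^2\}$. The following theorem is proved in Appendix C.

**Theorem 2.** *Assume $d\ge C\log K$ and $0<\epsilon\le c$.*

*(a) Let $\varphi:\mathcal X\to\mathbb R^{d_z}$ be any random feature map, possibly nonlinear. If $\mathbb E\,\mathrm{app}(\mathcal V(\varphi),\mathcal D)\le\epsilon$ for every $\mathcal D$, then $d_z\ge cm_\epsilon$.*

*(b) Assume also $\epsilon\le c/\sqrt{\log K}$. Let $\mathcal F$ be a random class of deterministic encoders with Natarajan dimension always at most $v$. If $\mathbb E\,\mathrm{app}(\mathcal F,\mathcal D)\le\epsilon$ for every $\mathcal D$, then $v\ge cKm_\epsilon$.*

*(c) Fix a prior $\pi$ over encoders. Suppose a learner, with any sample size, has expected excess loss at most $\epsilon$ for every $\mathcal D$. Let $\rho_S$ be the law of its encoder given the sample $S$. Then $\mathbb E\,\mathrm{KL}(\rho_S\|\pi)\ge cKm_\epsilon$ for some $\mathcal D$.*

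The identity feature map has zero approximation error. Together with Theorem 1, it matches (a) and (b) within $O(\log(2+K\epsilon))$. Thus, for small $\epsilon$, $K\le1/\epsilon$, and $d\ge K/\epsilon$, the optimal values are
$$d_z=\Theta(K/\epsilon),\qquad v=\Theta(K^2/\epsilon).$$

**Why the capacity is quadratic in $K$.** Our example has $K$ centers, each carrying $m$ hidden signs. Near the boundary between each pair, we place points with margin about $m^{-1/2}$. Lemma 1 limits the mass near any one boundary, so we use all $\binom K2$ boundaries. Ignoring the signs then costs order $\min\{K/m,m^{-1/2}\}$.

The boundary points themselves depend on the signs, which prevents a direct shattering argument. However, each boundary point depends only on the sum of its two centers, while its correct code depends on their difference. Restricting to a matching and conditioning on the sums produces a fixed point set with order $Km$ independent labels.

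### 3.3 COMPARISON WITH EXISTING BOUNDS

The projection theorems in Section 1.1 control relative error for all partitions. Theorem 1 controls additive error for one partition, with the codebook chosen using the original reconstruction loss.

This distinction is necessary. For relative error $\epsilon$, our example forces $d_z\ge c\min\{d,\epsilon^{-2}\}$ even when $K=2$ (Appendix C.4). Also, Theorem 2(a) does not require the feature map to preserve distances or costs.

## 4 THE BEST DECODER-INDEPENDENT GUARANTEE

Define
$$R=\min\left\{\left(\frac{Kd}{n}\right)^{1/2},\ \left(\frac{K^2}{n}\right)^{1/3},\ \left(\frac Kn\right)^{1/4}\right\}.$$

**Theorem 3.** *If $d\ge C\log K$ and $n\ge CK$, then*
$$cR\le\inf_{\mathcal Q}\sup_{\mathcal D}\mathbb E_{\mathcal Q}\big[\mathrm{app}(\mathcal Q,\mathcal D)+\mathrm{gap}_n(\mathcal Q,\mathcal D)\big]\le C\sqrt{\log K}\,R.$$
*The infimum is over all random classes of stochastic encoders. The same bounds hold if it is restricted to nonrandom classes.*

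The proof is in Appendix D. The lower bound concerns the actual worst-case gap, so no sharper concentration inequality or alternative capacity measure can avoid it. It covers both the deterministic and softmax encoders studied by Futami & Fujisawa (2025).

**Dependency on sample size.** In high dimension, $R=(K/n)^{1/4}$ for $n\le K^5$ and $R=(K^2/n)^{1/3}$ for $n\ge K^5$. Up to logarithms, certifying excess loss $\epsilon$ by this route takes
$$n\asymp\min\{K^2/\epsilon^3,\ K/\epsilon^4\}$$
samples. Empirical $K$-means needs only $\tilde O(K/\epsilon^2)$.

**Fixed priors.** Under the assumptions of Theorem 3, every learner and fixed prior $\pi$ also satisfy
$$\sup_{\mathcal D}\left[\mathbb E L_{\mathcal D}(q,g)-L^*_{\mathcal D}+\sqrt{\mathbb E\,\mathrm{KL}(\rho_S\|\pi)/n}\right]\ge cR.\tag{2}$$
Thus PAC-Bayes bounds of this square-root form meet the same barrier.

## 5 CONCLUSION AND LIMITATIONS

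We determined, up to logarithms of $K$, the encoder capacity needed for nearly optimal reconstruction and the best uniform guarantee that results from restricting it. In high dimension, treating the decoder as free has a polynomial cost.

Our results concern worst-case distributions and the squared loss. For models with several tokens, $K$ counts complete code sequences. The logarithmic factors remain open, and we give no efficient training algorithm. The lower bounds do not exclude faster guarantees from localized analyses, data-dependent priors, or the conditional mutual information of a particular algorithm.

## A AUXILIARY DEFINITIONS AND LEMMAS

The $\sigma_i$ below are independent uniform signs. We use five standard facts. For the last three, see Vershynin (2018).

**(F1)** A $K$-valued class of Natarajan dimension at most $v$ has at most $\sum_{i\le v}\binom Ni\binom K2^i$ patterns on $N$ points (Haussler & Long, 1995).

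**(F2)** Rules that maximize $K$ affine functions on $\mathbb R^{d_z}$ have Natarajan dimension at most $K(d_z+1)$ (Shalev-Shwartz & Ben-David, 2014, Theorem 29.7). This applies to $\mathcal V(\varphi)$. On a finite set, our tie rule can be reproduced by perturbing the offsets.

**(F3)** A sign-valued class of VC dimension $v$ satisfies $\mathbb E\sup_h\sum_{i\le N}\sigma_ih(x_i)\le C\sqrt{vN}$.

**(F4)** For a class of functions bounded by $B$ and i.i.d. $X_i$, put
$$U=\mathbb E\sup_h\Big|\mathbb Eh(X)-\frac1n\sum_i h(X_i)\Big|,\qquad V=\mathbb E\sup_h\Big|\frac1n\sum_i\sigma_ih(X_i)\Big|.$$
Then $U\le2V$ and $V\le2U+B/\sqrt n$.

**(F5)** For $\Pi$ as in Theorem 1, $\|x\|\le1$, $w\ne0$, and $0\le u\le2\|w\|$, Bernstein's inequality for products of Gaussians gives
$$\Pr\{\langle\Pi w,\Pi x\rangle-\langle w,x\rangle\ge u\}\le e^{-cmu^2/\|w\|^2}.$$

## B PROOF OF THEOREM 1

### B.1 PROOF OF LEMMA 1

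Projecting a center onto $\mathcal X$ cannot increase its distance from a data point. Hence $g^*$ is optimal among all centers in $\mathbb R^d$. In particular, $\int_{V_j}(x-g_j^*)\,d\mathcal D=0$ for each $j$.

Let $A=\{x\in V_j:\gamma_{jk}(x)\le u\}$ and $a=\mathcal D(A)$. Reassign $A$ to code $k$, which increases the loss by at most $au$. The sum of the residuals in the two new cells is
$$\int_{V_j\setminus A}(x-g_j^*)\,d\mathcal D+\int_{V_k\cup A}(x-g_k^*)\,d\mathcal D=a(g_j^*-g_k^*).$$
Now translate both centers by a vector $z$. Optimality implies
$$0\le au-2a\langle z,g_j^*-g_k^*\rangle+(p_j+p_k)\|z\|^2.$$
If $a>0$, take $z=a(g_j^*-g_k^*)/(p_j+p_k)$ and rearrange. If $a=0$, there is nothing to prove. ∎

### B.2 BOUNDING THE APPROXIMATION ERROR

Use the decoder $g^*$ and the encoder
$$f_{\Pi,g^*}(x)=\arg\min_k\{\|g_k^*\|^2-2\langle\Pi g_k^*,\Pi x\rangle\}.\tag{3}$$
This encoder belongs to $\mathcal V(\varphi)$: take
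$$e_k=\Big(\Pi g_k^*,\sqrt{B+\|g_k^*\|^2-\|\Pi g_k^*\|^2}\Big)$$
with $B$ large.

Fix $j\ne k$ and put $w=g_k^*-g_j^*$. Pairs with $w=0$ contribute no excess loss, so assume $w\ne0$. If $x\in V_j$ receives code $k$, then
$$\langle\Pi w,\Pi x\rangle-\langle w,x\rangle\ge\gamma_{jk}(x)/2.$$
Since $\gamma_{jk}\le4\|w\|$, (F5) bounds the probability of this event by $e^{-a\gamma_{jk}(x)^2}$, where $a=a_{jk}=cm/\|w\|^2$. Therefore
$$\mathbb E L_{\mathcal D}(f_{\Pi,g^*},g^*)-L^*_{\mathcal D}\le\tau+\sum_{j\ne k}\int_{V_j}\gamma_{jk}e^{-a_{jk}\gamma_{jk}^2}\mathbf 1\{\gamma_{jk}>\tau\}\,d\mathcal D.$$

For $u>\tau$, we have $ue^{-au^2}\le Ca^{-1/2}e^{-a\tau^2/3}e^{-au^2/3}$. Lemma 1 and integration by parts give
$$\int_{V_j}e^{-a\gamma_{jk}^2/3}\,d\mathcal D\le\frac{p_j+p_k}{\|w\|^2}\int_0^\infty e^{-au^2/3}\,du.$$
As $\|w\|\le2$, the $(j,k)$ term is at most $C(p_j+p_k)m^{-1}e^{-cm\tau^2}$. Summing proves (1).

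The choices $\tau=0$ and $\tau=\sqrt{(\log K)/(cm)}$ give the two stated error bounds. If $m\ge C'\epsilon^{-2}\log(1+K\epsilon)$ with $C'$ large, take $\tau=\epsilon/2$. The second term of (1) is then at most
$$\frac{C\epsilon}{C'}\cdot\frac{K\epsilon}{(1+K\epsilon)\log(1+K\epsilon)}\le\frac\epsilon2.$$
The dimension bound is (F2). ∎

## C PROOF OF THEOREM 2

### C.1 THE HARD DISTRIBUTIONS

Let $1\le m\le d/3$ and $d'=\lfloor d/2\rfloor$. Since $d\ge C\log K$, there are unit vectors $a_1,\dots,a_K\in\mathbb R^{d'}$ with
$$|\langle a_j,a_k\rangle|\le10^{-3}\quad(j\ne k),\qquad\sum_{j\ne k}\langle a_j,a_k\rangle^2\le2K^2/d'.\tag{4}$$
Indeed, normalized random sign vectors satisfy the first condition with probability greater than $1/2$ by Hoeffding's inequality. They satisfy the second with probability at least $1/2$ by Markov's inequality.

Put $t=m^{-1/2}$ and $\alpha=c_0\min\{1,Kt\}$, where $c_0$ is a small constant. Draw $s_1,\dots,s_K$ independently and uniformly from $\{-t,t\}^m$. With $\delta_l$ the standard basis of $\mathbb R^m$, define *anchors* and *edge points* by
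$$u_j=(a_j,s_j/4),\qquad x_{jkl}=u_j+u_k+(0,\delta_l/4)\quad(j<k,\ l\in[m]).$$
The anchors $u_j,u_k$ are the *endpoints* of $x_{jkl}$.

Let $\mathcal D_s$ give each anchor mass $\mu=(1-\alpha)/K$ and spread mass $\alpha$ uniformly over the edge points. The edge points with a given endpoint have total mass $2\alpha/K$.

All these points have norm at most $2$, and at least one coordinate of $\mathbb R^d$ is unused. We compute at this scale. Halving the points places them in $\mathcal X$ and divides all losses by four.

A direct calculation gives
$$\|x_{jkl}-u_j\|^2=1+\frac{1+s_{kl}}8,\qquad\|x_{jkl}-u_k\|^2=1+\frac{1+s_{jl}}8.\tag{5}$$
Call the point *tied* if $s_{jl}=s_{kl}$. Otherwise these costs differ by $t/4$, and $u_j$ is nearer exactly when $s_{jl}>0$.

Let $\ell_0$ be the smaller cost in (5) at edge points, and zero at anchors. Then $\ell_0\le5/4$ and $L^*_{\mathcal D_s}\le\int\ell_0\,d\mathcal D_s$.

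### C.2 A NEARLY OPTIMAL ENCODER RECOVERS THE BOUNDARIES

Fix a deterministic encoder $f$ and a decoder $g$. Call code $b$ *regular* if its cell contains exactly one anchor $u_j$ and $\|g_b-u_j\|\le1/4$. Call an edge point *correct* if its code is regular and that code's anchor is a nearest endpoint.

Let $\mathrm{err}$ be the fraction of edge points that are incorrect. Let $\Lambda$ be the largest eigenvalue of the Gram matrix of the anchors.

**Lemma 2.** *If $c_0$ is sufficiently small, then*
$$L_{\mathcal D_s}(f,g)-L^*_{\mathcal D_s}\ge\frac{\alpha t}{4}\,\mathrm{err}-32\alpha^2(\Lambda/K+t).$$

*Proof.* We bound the integral of $\|x-g_{f(x)}\|^2-\ell_0(x)$ cell by cell.

**Regular codes.** Let $b$ be regular with anchor $u_j$. By (4), an edge point that does not have $u_j$ as an endpoint lies at distance at least $1.73-1/4$ from $g_b$. Its integrand is therefore at least $1/4$.

Let $I$ be the set of edge points in the cell that do have endpoint $u_j$, and put $z=g_b-u_j$. Together, $I$ and the anchor contribute at least
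$$\int_I(\|x-u_j\|^2-\ell_0)\,d\mathcal D_s+\mu\|z\|^2-2\Big\langle z,\int_I(x-u_j)\,d\mathcal D_s\Big\rangle.$$
The first term is $t/4$ times the incorrect mass in $I$. The other two sum to at least $-\mu^{-1}\|\int_I(x-u_j)\,d\mathcal D_s\|^2$.

The residuals $x-u_j$ have the form $u_k+(0,\delta_l/4)$ with $k\ne j$. For any unit vector $w$, Cauchy–Schwarz gives
$$\Big\langle w,\int_I(x-u_j)\,d\mathcal D_s\Big\rangle^2\le\Big(\frac{2\alpha}K\Big)^2\cdot2\Big(\frac{\Lambda}{K-1}+\frac1{16m}\Big).$$
Since $\mu\ge1/(2K)$, the negative terms over all regular codes total at most $32\alpha^2(\Lambda/K+t)$ in magnitude.

**Irregular codes.** We first show that, for any center $g_b$, the edge points with $\|x-g_b\|^2<3/2$ have mass at most $C\alpha/K$.

Let $\bar g$ consist of the first $d'$ coordinates of $g_b$. If $x_{jkl}$ is such a point, then $\|a_j+a_k-\bar g\|<1.225$. Since $1.41\le\|a_j+a_k\|\le1.42$, it follows that
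$$\|\bar g\|<3,\qquad\langle\bar g,a_j+a_k\rangle>1/4.$$
Thus one of its endpoint indices $i$ satisfies $\langle\bar g,a_i\rangle\ge1/8$. If $H$ indices satisfy this inequality, summing over them and using (4) gives
$$H/8\le3\sqrt{H+H^2/1000}.$$
Hence $H\le1400$, which proves the mass bound.

Every other edge point has integrand at least $1/4$, and the integrand is always at least $-5/4$. The edge points in an irregular cell therefore contribute at least one quarter of their mass, minus $C\alpha/K$.

If there are $B$ irregular codes, their cells contain exactly $B$ anchors in total. At most one anchor lies within $1/4$ of any center. By irregularity, at least half of these $B$ anchors are farther than $1/4$ from their centers. They contribute at least $B\mu/32$, which exceeds $BC\alpha/K$ for small $c_0$.

Adding all contributions and using $t\le1$ proves the lemma. ∎

### C.3 EXTRACTING INDEPENDENT LABELS

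Draw a uniformly random matching $M$ on $[K]$ with $\lfloor K/2\rfloor$ edges, independently of everything else. Set
$$Z=\{x_{jkl}:\{j,k\}\in M,\ l\in[m]\},\qquad N=|Z|=\lfloor K/2\rfloor m\ge Km/3.$$
Give an untied point $x_{jkl}\in Z$ the label $y(x_{jkl})=\operatorname{sign}s_{jl}$. Give each tied point a fresh uniform sign.

Let $\mathcal G$ consist of $M$ and the sums $s_j+s_k$ for $\{j,k\}\in M$. It determines $Z$ and the subset $Z'$ of untied points. **Conditionally on $\mathcal G$, the labels are independent uniform signs.** This holds because the matched pairs are disjoint and each zero coordinate of a sum has two equally likely orientations. Also, $|Z'|\sim\mathrm{Bin}(N,1/2)$.

For $\chi:[K]\to\{-1,1\}$, define
$$h_{q,\chi}(x)=\sum_bq(b|x)\chi(b),\qquad\Gamma(q)=\max_\chi\sum_{x\in Z}y(x)h_{q,\chi}(x).$$

**Lemma 3.** *There is a universal $c_1>0$ with the following property. Let $(q,g)$ be jointly distributed with $s$, with*
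$$\mathbb E[L_{\mathcal D_s}(q,g)-L^*_{\mathcal D_s}]\le c_1\min\{K/m,m^{-1/2}\}.\tag{6}$$
*Draw $f(x)\sim q(\cdot|x)$ at each support point. Then $Z$ contains at most $N/1000$ incorrect points in expectation, and $\mathbb E\Gamma(q)\ge N/4$.*

*Proof.* Sampling $f$ preserves the expected loss. Bounding the off-diagonal part of the Gram matrix by its Frobenius norm gives
$$\mathbb E\Lambda\le\frac{17}{16}+K\sqrt{2/d'}+\frac{Kt}{16}\le2+2Kt.$$
We have $\alpha t=c_0\min\{K/m,m^{-1/2}\}$. Lemma 2, allowing for the rescaling, therefore yields
$$\mathbb E\,\mathrm{err}\le16c_1/c_0+640c_0.$$
Choose $c_0$ and then $c_1$ to make this at most $1/1000$. Every edge is equally likely to belong to $M$, so the first claim follows.

Set $\chi(b)=1$ if $g_b$ lies within $1/4$ of an anchor whose index is the smaller one in a matched pair. Set $\chi(b)=-1$ otherwise. By (5), $\chi(f(x))=y(x)$ at every correct untied point of $Z$. Tied points contribute zero in expectation. Since $\chi$ depends only on $g,s,M$, averaging over $f$ gives
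$$\mathbb E\Gamma(q)\ge\mathbb E\sum_{x\in Z}y(x)\chi(f(x))\ge N/2-2N/1000\ge N/4.\qquad∎$$

### C.4 COMPLETING THE PROOF

Take $m=\lfloor c'm_\epsilon\rfloor$, with $c'$ small enough that $m\le d/3$ and the right side of (6) is at least $2\epsilon$. The hypotheses make $m$ larger than any prescribed universal constant. In part (b), they also give $m\ge C\log K$.

For (a) and (b), draw the class independently of $s$. Choose a pair $(f,g)$ whose loss is within $\epsilon$ of the infimum over that class. Lemma 3 then applies.

**Part (a).** On each matched edge $\{j,k\}$, predict $+1$ when code $f(u_j)$ beats code $f(u_k)$ in the nearest-codeword comparison, and $-1$ otherwise. This is an affine halfspace rule in $\varphi(x)$. It agrees with $y$ at correct untied points and does not depend on the fresh signs. As in Lemma 3, its expected correlation with $y$, summed over $Z$, is at least $N/4$.

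Halfspaces have VC dimension $d_z+1$. Applying (F3) to each edge, conditionally on $\varphi$ and $\mathcal G$, gives
$$N/4\le\lfloor K/2\rfloor\,C\sqrt{(d_z+1)m}.$$
Thus $d_z\ge cm$.

**Part (b).** Suppose $v\le N/100$. By Markov's inequality, with probability at least $0.9$ there are at most $N/100$ incorrect points in $Z$. Given $\mathcal F$ and $\mathcal G$, we count the vectors $y|_{Z'}$ compatible with this event.

There are at most $K^K$ choices of the anchor codes $b_j=f(u_j)$. There are at most $\sum_{i\le N/100}\binom Ni\le2^{0.09N}$ choices of the incorrect set $E\subseteq Z'$, and at most $2^{0.01N}$ choices of its labels.

Fix these choices. At each point $x_{jkl}\in Z'\setminus E$, the codes $b_j,b_k$ are distinct, and the label records which one $f$ uses. Consider the members of $\mathcal F$ that use one of these two codes at every such point. They induce a binary class of VC dimension at most $v$. By (F1), this class has at most $2^{0.09N}$ patterns.

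Hence at most $K^K2^{0.2N}$ label vectors are compatible. Since $|Z'|\ge N/2$ with probability at least $1/2$,
$$0.9\le1/2+K^K2^{-0.3N}.$$
This is false when $m\ge C\log K$. Therefore $v>N/100$.

**Part (c).** Run the learner on $\mathcal D_s$, so that Lemma 3 applies. For every fixed $q$, Hoeffding's lemma gives
$$\mathbb E[e^{\Gamma(q)/4}\mid\mathcal G]\le2^Ke^{N/32}.$$
The Donsker–Varadhan inequality gives
$$\tfrac14\mathbb E_{q\sim\rho_S}\Gamma(q)\le\mathrm{KL}(\rho_S\|\pi)+\log\mathbb E_{q\sim\pi}e^{\Gamma(q)/4}.$$
Taking expectations and applying Jensen's inequality, we obtain
$$\mathbb E\,\mathrm{KL}(\rho_S\|\pi)\ge N/32-K\log2\ge cKm.\tag{7}$$
Some value of $s$ attains at least this average. ∎

**Relative error.** We have $L^*_{\mathcal D_s}\le5\alpha/4$. An expected loss of at most $(1+\epsilon)L^*_{\mathcal D_s}$ therefore implies (6) whenever $\epsilon\le cm^{-1/2}$. For $d\ge C\log K$ and $\epsilon\le c$, the proof of (a) gives $d_z\ge c\min\{d,\epsilon^{-2}\}$.

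## D PROOF OF THEOREM 3

Put $m_*=\min\{d,(nK)^{1/3},(n/K)^{1/2}\}$, so that $R=\sqrt{Km_*/n}$.

### D.1 THE UPPER BOUND

We first prove a decoder-independent bound by standard chaining. Its additive $K$ accounts for the free decoder.

**Lemma 4.** *If a deterministic class $\mathcal F$ has Natarajan dimension at most $v$, where $v\ge1$, then*
$$\mathbb E\sup_{f\in\mathcal F,\,g}|L_{\mathcal D}(f,g)-\hat L(f,g)|\le C\sqrt{\frac{K+v\log K}{n}}.$$

*Proof.* Apply (F4) and condition on $x_1,\dots,x_n$. For $I\subseteq[n]$, define
$$F(f,I)=\sup_g\Big|\sum_{i\in I}\sigma_i\|x_i-g_{f(x_i)}\|^2\Big|.$$
With $I_b=\{i\in I:f(x_i)=b\}$, expanding the square gives
$$F(f,I)\le\Big|\sum_{i\in I}\sigma_i\|x_i\|^2\Big|+\sum_b\Big(2\Big\|\sum_{i\in I_b}\sigma_ix_i\Big\|+\Big|\sum_{i\in I_b}\sigma_i\Big|\Big).$$
Thus $\mathbb EF(f,I)\le4\sqrt{K|I|}$. Changing one sign changes $F$ by at most $8$. By the bounded-differences inequality, the maximum over any $Q$ fixed pairs $(f,I)$ with $|I|\le h$ has expectation at most
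$$C\sqrt{h(K+\log Q)}.\tag{8}$$

Next, suppose $Q\ge2$ encoders pairwise disagree on more than $\eta n$ sample points. With positive probability, $r=\lceil2\eta^{-1}\log Q\rceil$ random indices distinguish them all. By (F1),
$$Q\le\big(eK^2\max\{r,v\}/v\big)^v,$$
which implies $\log Q\le Cv\log(K/\eta)$. So there are nets of Hamming radius $2^{-i}n$ and log-size at most $Cv(i+\log K)$.

Let $f_i$ be a nearest member of the $i$th net to $f$. The initial net is a singleton, and $f_i=f$ on the sample once $2^i>n$. Telescope the signed loss along this sequence, keeping $g$ fixed.

The $i$th increment is at most $F(f_i,I)+F(f_{i-1},I)$ in magnitude, where $I$ is their disagreement set and $|I|\le3\cdot2^{-i}n$. By (8), the expected supremum is at most
$$C\sqrt n\sum_{i\ge0}2^{-i/2}\sqrt{K+v(i+\log K)}\le C\sqrt{n(K+v\log K)}.$$
Dividing by $n$ completes the proof. ∎

If $m_*=d$, use the identity feature map, whose approximation error is zero. Otherwise use Theorem 1 with $m=\lceil m_*\rceil$. In that case either $K/m_*=R$ or $m_*^{-1/2}=R$, so the expected approximation error is at most $C\sqrt{\log K}\,R$. In both cases, (F2) and Lemma 4 bound the gap by $C\sqrt{\log K}\,R$.

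To remove the randomness from the class, use the stochastic encoders
$$q_{g'}(b|x)=\Pr_\Pi\{f_{\Pi,g'}(x)=b\},\qquad g'\in\mathcal X^K,$$
with $f_{\Pi,g'}$ defined by (3). Their losses are averages over $\Pi$. Appendix B.2 therefore bounds their approximation error, and Jensen's inequality transfers the bound of Lemma 4.

### D.2 THE LOWER BOUND

Use Appendix C with $m=\lfloor m_*/3\rfloor$. The hypotheses make $m$ sufficiently large. Moreover,
$$N\le n,\qquad\sqrt{N/n}\ge cR,\qquad\min\{K/m,m^{-1/2}\}\ge R.$$

If $\sup_{\mathcal D}\mathbb E\,\mathrm{app}(\mathcal Q,\mathcal D)\ge c_1R/2$, we are done. Otherwise we can choose $q\in\mathcal Q$ and $g$ satisfying (6).

Let $\mathcal H=\{h_{q,\chi}:q\in\mathcal Q,\ \chi\in\{-1,1\}^K\}$, which is closed under negation. Define
$$\mathfrak R(\mathcal Q,Z)=\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{z\in Z}\sigma_zh(z).$$
The labels in Lemma 3 are uniform given $\mathcal Q$ and $\mathcal G$. Consequently,
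$$\mathbb E\,\mathfrak R(\mathcal Q,Z)\ge N/4.\tag{9}$$

Fix $\mathcal Q$ and $Z$, and let $\mathcal D_Z$ be uniform on the rescaled set $Z$. Let $w$ be a unit vector in the unused coordinate. With the decoder $g_b=\frac12(1+\chi(b))w$, the loss at $x\in Z$ is
$$\|x\|^2+\tfrac12\big(1+h_{q,\chi}(x)\big).$$
A learner may choose $(q,\chi)$ to maximize the test-minus-training loss to arbitrary precision. The term $\|x\|^2$ contributes zero to the expected gap. By symmetry of $\mathcal H$ and (F4),
$$\mathrm{gap}_n(\mathcal Q,\mathcal D_Z)\ge\frac1{4n}\mathbb E\sup_{h\in\mathcal H}\sum_{z\in Z}W_zh(z)-\frac1{4\sqrt n},\qquad W_z=\sum_{i:X_i=z}\sigma_i.$$

Put $\nu=n/N\ge1$. Then $\mathbb EW_z^2=\nu$ and $\mathbb EW_z^4\le4\nu^2$, so Hölder's inequality gives $\mathbb E|W_z|\ge\sqrt\nu/2$. This expectation is the same for all $z$.

The vector $(W_z)$ has the law of $(\sigma_z|W_z|)$ with independent signs. Jensen's inequality over the magnitudes gives
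$$\mathrm{gap}_n(\mathcal Q,\mathcal D_Z)\ge\frac{\mathfrak R(\mathcal Q,Z)}{8\sqrt{nN}}-\frac1{4\sqrt n}.$$
Averaging and using (9),
$$\mathbb E_Z\mathbb E_{\mathcal Q}\,\mathrm{gap}_n(\mathcal Q,\mathcal D_Z)\ge\frac1{32}\sqrt{\frac Nn}-\frac1{4\sqrt n}\ge cR.$$
Since $Z$ is independent of $\mathcal Q$, some fixed $Z$ attains this bound. This proves Theorem 3. ∎

Finally, we prove (2) with the same $m$. If the learner violates (6), its expected excess loss is at least $c_1R$ on some $\mathcal D_s$. Otherwise (7) gives $\sqrt{\mathbb E\,\mathrm{KL}(\rho_S\|\pi)/n}\ge cR$ on some $\mathcal D_s$. ∎
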